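# Trace Reconstruction from Rough Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In trace reconstruction, an unknown string of length $n$ must be recovered from independent copies in which each character has been deleted with probability $p$. We give short, self-contained proofs of the three principal bounds of McGregor, Price, and Vorotnikova (ESA 2014). The main one is that sub-polynomially many traces determine a random string. We show that $\exp(O(\sqrt{\log n}))$ traces suffice over any alphabet of size $\sigma\ge2$, provided $p\le 1-1/\sigma-\beta$ for a constant $\beta>0$. This also contains the binary theorem of Peres and Zhai. The proof uses one subsequence test and one Chebyshev polynomial, and no complex analysis. The same argument recovers an arbitrary string from $\exp(O(\sqrt n))$ traces when $p\le1-1/\sqrt n$. We also shorten the proof that random binary strings require $\Omega(\log^2n)$ traces for constant $0<p<1$. All results concern the number of traces, not running time.

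## 1 Introduction

A *trace* of a string $x$ of length $n$ is what remains when each character is deleted independently with probability $p$. The trace reconstruction problem asks how many independent traces are needed to recover $x$. The difficulty is that a character in a trace carries no record of its original position. When $x$ is random, one can hope to recover these positions from the surrounding characters, and much of the work in existing proofs goes into doing so accurately. We show that, for a sub-polynomial bound, it is enough to know them to within $O(\log n)$.

**Previous Work.** The study of the problem goes back to Batu et al. [1]. Holenstein et al. [11] showed that $\operatorname{poly}(n)$ traces suffice for a random binary string when $p$ is a small constant. McGregor, Price, and Vorotnikova [13] proved the following.

- (a) For a random string over an alphabet of size $\Theta(\log n)$ and a small constant $p$, $\exp(\sqrt{\log n}\operatorname{poly}(\log\log n))$ traces suffice.
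- (b) For a random binary string and constant $p>0$, $\Omega(\log^2n)$ traces are necessary.
- (c) For an arbitrary binary string and $p\le1-c\sqrt{\log n/n}$, $\exp(\sqrt n\operatorname{polylog}n)$ traces suffice.

Their proof of (a) aligns traces using longest common subsequences, makes the alignment exact using locally unique characters, and cuts the traces into short pieces. It then reduces the alphabet and applies (c), which rests on a theorem of Scott [20].

Peres and Zhai [18] obtained $\exp(O(\sqrt{\log n}))$ for random binary strings and constant $p<1/2$. They align to within $O(\log n)$, refine this to $O(\sqrt{\log n})$ in a second stage, and then adapt the complex-analytic method of De, O'Donnell, and Servedio [7] and Nazarov and Peres [15].

Stronger bounds are now known, by longer arguments. For constant $p$, the average case upper bound was improved to $\exp(O(\log^{1/3}n))$ [10] and then $\exp(\tilde O(\log^{1/5}n))$ [19], and the lower bound was improved in [9, 4]. In the worst case, following [7, 15, 5], recent preprints give quasipolynomial upper bounds [3, 16] and a superpolynomial lower bound [17].

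**Our Results.** Our contribution is a simpler proof of (a), (b), and (c). Theorem 1 shows that $\exp(O(\sqrt{\log n}))$ traces suffice for a random string over any alphabet of size $\sigma\ge2$, if $p\le1-1/\sigma-\beta$ for a constant $\beta>0$. This implies both (a) and the theorem of [18]. Theorem 2 is (b), and Theorem 3 implies (c).

The simplification comes from one observation. An alignment error multiplies the usual generating function by a polynomial with nonnegative coefficients. At complex points the terms of this polynomial can cancel, which is why [18] needs a second alignment stage. At positive real points they cannot. We therefore need no refined alignment, unique characters, cutting, or alphabet reduction. We have not seen this observation used for random strings before.

Several ingredients are borrowed. Aligning against a known prefix comes from [11, 18], and our subsequence test is a local version of the greedy matching in [14, 18]. The generating function is that of [7, 15], and it has been evaluated at real points in other settings, for example in [5, 6]. Lemma 1 is a form of an inequality of Borwein, Erdélyi, and Kós [2, Theorem 5.1]; see also [6, Theorem 9]. We prove it directly, adapting the Chebyshev polynomial technique that [2] uses to bound the multiplicity of a zero at $1$. Our lower bound keeps the block strategy of [13, 9] and simplifies the calculation.

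## 2 Preliminaries and Terminology

Throughout, $q=1-p$, and $n,p,\sigma$ are known to the algorithm. Following [13], $f(n,p,\sigma)$ is the least number of traces from which every $x\in[\sigma]^n$ can be recovered with high probability. The quantity $g(n,p,\sigma)$ is defined in the same way for uniformly random $x$, with the probability also taken over $x$. We take "high probability" to mean at least $1-1/n$, and we assume that $n$ is large. Any other polynomial in place of $n$ changes only the constants.

**Notation.** We write $x_{[a,b]}=x_a\ldots x_b$, and $\mathcal B_{r,q}$ for a binomial variable with $r$ trials and success probability $q$. For a polynomial $F$, $\|F\|$ is the sum of the absolute values of its coefficients.

We use two standard tail bounds. By Hoeffding's inequality [8], each of the events $\mathcal B_{r,q}\ge(q+\varepsilon)r$ and $\mathcal B_{r,q}\le(q-\varepsilon)r$ has probability at most $e^{-2\varepsilon^2r}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], the empirical distribution function of $m$ independent samples is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2\varepsilon^2m}$. Taking $\varepsilon=\delta/2$, for a distribution on any finite set,

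$$\Pr[\text{some outcome's frequency and probability differ by more than }\delta]\le2e^{-\delta^2m/2}.\tag{1}$$

The following lemma is the only fact about polynomials that we need.

**Lemma 1.** *Let $N\ge2$ be an integer and let $z_j=e^{-4j/N^2}$ for $1\le j<2N$. If $B(z)=\sum_ib_iz^i$ is a real polynomial with $b_0=1$ and all $|b_i|\le1$, then $|B(z_j)|\ge\frac12 9^{-N}$ for some $j$.*

*Proof.* Let $T_N$ be the Chebyshev polynomial, defined by $T_N(\cos\theta)=\cos N\theta$. It satisfies $T_N(1)=1$, $T_N'(1)=N^2$, and $|T_N|\le1$ on $[0,1]$. The recurrence $T_{N+1}(u)=2uT_N(u)-T_{N-1}(u)$ gives $\|T_N\|\le3^N$. Define the polynomials

$$F(u)=\frac{1-T_N(u)}{N^2(1-u)},\qquad K(u)=uF(u)^2=\sum_{j=1}^{2N-1}c_ju^j .$$

The $N$ coefficients of $N^2F$ are partial sums of the coefficients of $1-T_N$. Hence $\|F\|\le(1+3^N)/N\le3^N$ and $\|K\|\le9^N$. Moreover $K(1)=1$, and for $s>0$,

$$0\le K(e^{-s})\le\frac{4}{N^4(e^{s/2}-e^{-s/2})^2}\le\frac4{N^4s^2}.$$

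Therefore

$$\sum_jc_jB(z_j)=\sum_ib_iK(e^{-4i/N^2})\ge1-\sum_{i\ge1}\frac1{4i^2}>\frac12 .$$

The left side is at most $9^N\max_j|B(z_j)|$. □

## 3 Average Case Reconstruction

We first show how to reconstruct any string whose traces can be aligned to within $L$ positions. We then show that $L=O(\log n)$ is achievable for random strings, and finish with the lower bound.

### 3.1 Reconstruction from Rough Alignment

Fix an integer $L\ge1$ with $q\ge1/\sqrt L$, and set

$$N=\lceil8\sqrt L\rceil,\qquad\delta=e^{-30\sqrt L}.$$

Then $8\le N\le9\sqrt L$. The points of Lemma 1 lie in $[e^{-8/N},e^{-4/N^2}]$, so

$$2/N^2\le1-z_j\le q\qquad\text{and}\qquad z_j^L\ge e^{-\sqrt L}.\tag{2}$$

**Basic Idea and Algorithm.** Suppose two candidate strings share a prefix $u$ and then differ. To tell them apart, we read a trace until we seem to be near the end of $u$, move on a geometrically distributed number of steps, and report the character there.

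Formally, a *rule* is a set of strings. It *stops* after reading the shortest prefix of the trace that belongs to the set. Its *position* $S$ is the index in $x$ of the last character read. We put $S=0$ if it stops on the empty prefix and $S=\infty$ if it never stops. The algorithm does not see $S$. We will use the following immediate property:

> (∗) For $0\le s\le n$, the event $S=s$ is determined by $x_{[1,s]}$ and the deletions among the first $s$ characters.

Suppose that a rule $R_u$ has been chosen for each string $u$ of length less than $n$.

**Definition 1.** *A string $x\in[\sigma]^n$ is* anchored *if, for every $0\le k<n$, the position of the rule $R_{x_{[1,k]}}$ on a trace of $x$ lies in $[k-L,k]$ with probability at least $1-\delta$.*

The *probe* $(u,j)$ applies $R_u$ to a trace, marks each unread character independently with probability $(1-z_j)/q$, and returns the first marked character. The marking probability is at most $1$ by (2). The probe returns $\bot$ if the rule never stops or nothing is marked.

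The algorithm takes $m=\lceil\delta^{-3}\rceil$ traces and proceeds as follows.

- *Probe:* Run every probe on every trace, with fresh randomness each time, and record the frequency of each outcome.
- *Test:* A candidate $x'$ *passes* if, for every probe $(u,j)$ with $u$ a proper prefix of $x'$ (possibly empty), each outcome's frequency is within $\delta$ of its probability for a trace of $x'$.
- *Output:* Return any anchored candidate that passes.

The next lemma is the heart of the proof.

**Lemma 2.** *Let $x\ne x'$ be anchored strings with longest common prefix $u$, of length $k$, and let $a=x_{k+1}$. For some $j$, the probabilities that the probe $(u,j)$ returns $a$ on a trace of $x$ and on a trace of $x'$ differ by at least $3\delta$.*

*Proof.* For $0\le i<n-k$, let $b_i=\mathbf 1[x_{k+1+i}=a]-\mathbf 1[x'_{k+1+i}=a]$, and let $B(z)=\sum_ib_iz^i$. Since $b_0=1$, Lemma 1 provides a point $z=z_j$ with $|B(z)|\ge\frac129^{-N}$.

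Let $S$ be the position of $R_u$. By (∗), for $s\le k$ the probability $\pi_s=\Pr[S=s]$ is the same for $x$ and $x'$. Also by (∗), given $S=s$, each later character survives and is marked independently with probability $1-z$. Thus, for a trace of $x$,

$$\Pr[\text{the probe returns }a\text{ and }S\le k]=\sum_{s=0}^k\pi_s\sum_{i>s}(1-z)z^{i-s-1}\,\mathbf 1[x_i=a].$$

Subtract the same expression for $x'$. The terms with $i\le k$ cancel, leaving

$$(1-z)\,B(z)\sum_{s=0}^k\pi_sz^{k-s}.\tag{3}$$

Every term of this sum is nonnegative, and the indices $s\ge k-L$ carry total probability at least $1-\delta$. The sum is therefore at least $z^L/2$. By (2) and $2N^2\le2^N$, the absolute value of (3) is at least

$$\frac{9^{-N}e^{-\sqrt L}}{2N^2}\ge e^{-3N-\sqrt L}\ge e^{-28\sqrt L}\ge4\delta .$$

The remaining event $S>k$ contributes between $0$ and $\delta$ to each of the two probabilities, so it changes their difference by at most $\delta$. □

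**Lemma 3.** *If $L\ge\ln n$ and $x$ is anchored, then the algorithm uses $\exp(O(\sqrt L))$ traces and outputs $x$ with probability $1-n^{-\omega(1)}$.*

*Proof.* The test for $x$ involves fewer than $2Nn$ probes. By (1), $x$ fails with probability at most $4Nn\,e^{-1/(2\delta)}$. This is $n^{-\omega(1)}$, because $\ln(4Nn)=O(L)$ while $1/\delta$ grows faster than any power of $L$.

Suppose that $x$ passes, and let $x'\ne x$ be anchored. By Lemma 2, the tests for $x$ and $x'$ compare one and the same frequency with two numbers at least $3\delta$ apart. Hence $x'$ fails. □

### 3.2 Constant Deletion Probability

Let $q\ge1/\sigma+\beta$ for a constant $\beta>0$. About $qL$ characters of a window of length $L$ survive in a trace. On the other hand, a random window contains only about the first $L/\sigma$ characters of an unrelated string as a subsequence. We choose a threshold between the two:

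$$L=\lceil8\beta^{-2}\ln n\rceil,\qquad t=\lceil(1/\sigma+\beta/2)L\rceil .$$

Note that $q\ge\beta\ge1/\sqrt L$ and $L\ge\ln n$, as required above.

If $|u|\le L$, the rule $R_u$ stops immediately. Otherwise, *$R_u$ stops as soon as the last $t$ characters read form a subsequence of the last $L$ characters of $u$.*

**Lemma 4.** *With these rules, a uniformly random $x\in[\sigma]^n$ is anchored with probability at least $1-2/(\delta n^2)$.*

*Proof.* For $k\le L$ the position is $0\in[k-L,k]$. Fix $k>L$, let $w=x_{[k-L+1,k]}$, and let $S$ be the position of $R_{x_{[1,k]}}$. We take probabilities over both $x$ and the trace.

*Stopping late.* If at least $t$ characters of $w$ survive, then the rule stops no later than the $t$-th of them. Hence

$$\Pr[S>k]\le\Pr[\mathcal B_{L,q}<t]\le e^{-\beta^2L/2}\le n^{-4}.$$

*Stopping early.* Condition on the trace of $x_{[1,k-L]}$. This leaves $w$ uniformly random. If $S<k-L$, then one of the at most $n$ substrings of length $t$ of that trace is a subsequence of $w$. Fix such a substring $v$ and match it greedily while scanning $w$. Until $v$ is exhausted, each character of $w$ matches the next required character with probability $1/\sigma$, whatever happened before. So $v$ is a subsequence of $w$ with probability $\Pr[\mathcal B_{L,1/\sigma}\ge t]$, and

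$$\Pr[S<k-L]\le n\Pr[\mathcal B_{L,1/\sigma}\ge t]\le n\,e^{-\beta^2L/2}\le n^{-3}.$$

Thus $\Pr[S\notin[k-L,k]\mid x]$ has expectation at most $2n^{-3}$ over $x$. By Markov's inequality, it exceeds $\delta$ with probability at most $2/(\delta n^3)$. A union bound over $k$ completes the proof. □

**Theorem 1.** *Let $\beta>0$ be a constant. For all $\sigma\ge2$ and $p\le1-1/\sigma-\beta$,*

$$g(n,p,\sigma)\le\exp\big(O(\sqrt{\log n})\big),$$

*where the implied constant depends only on $\beta$.*

*Proof.* Since $L=O(\log n)$, we have $1/\delta=n^{o(1)}$. By Lemmas 3 and 4, the algorithm uses $\exp(O(\sqrt{\log n}))$ traces and fails with probability at most $n^{-2+o(1)}$. □

For $\sigma=\Theta(\log n)$, the theorem applies to every constant $p<1$. For $\sigma=2$, it applies to every constant $p<1/2$.

### 3.3 Lower Bound

As in [13], we use two short strings that are hard to distinguish and that occur many times in a random string. Let $r=\lfloor\frac14\log_2n\rfloor$ and

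$$w=0^{r-1}1^r,\qquad w'=0^r1^{r-1}.$$

For a binary string $v$ of length $\ell=2r-1$, let $P_v$ be the distribution of $m$ traces of $v$. Lemma 5 below shows that

$$\sum_y\min\big(P_w(y),P_{w'}(y)\big)\ge\tfrac14e^{-2m/(rp)}.\tag{4}$$

**Theorem 2.** *For constant $0<p<1$, $g(n,p,2)=\Omega(\log^2n)$. In fact, with $m\le\frac18pr\ln n$ traces, every algorithm recovers a random binary string with probability $o(1)$.*

*Proof.* Split $x$ into $\lfloor n/\ell\rfloor$ blocks of length $\ell$ and a remainder. Tell the algorithm the remainder and where the block boundaries fall in each trace; this can only help it. The blocks, together with their traces, are independent. The optimal success probability is therefore $\theta^{\lfloor n/\ell\rfloor}$, where $\theta=2^{-\ell}\sum_y\max_vP_v(y)$ is the optimal success probability for one block.

Since $\max_vP_v(y)\le\sum_vP_v(y)-\min(P_w(y),P_{w'}(y))$, inequality (4) gives

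$$\theta\le1-2^{-\ell}\cdot\tfrac14e^{-2m/(rp)}\le1-\tfrac14n^{-3/4}.$$

Hence $\theta^{\lfloor n/\ell\rfloor}\le\exp(-\Omega(n^{1/4}/\log n))$. □

It remains to prove (4), which is a standard second moment comparison of two binomials.

**Lemma 5.** *Inequality (4) holds for all $m\ge1$ and $0<p<1$.*

*Proof.* Let $P$ and $Q$ be the distributions of $m$ independent samples of $\mathcal B_{r-1,q}$ and $\mathcal B_{r,q}$ respectively, and let $\alpha=\sum\min(P,Q)$. A trace of $w$ or $w'$ is specified by its numbers of zeros and ones, so $P_w=P\times Q$ and $P_{w'}=Q\times P$. The left side of (4) is thus at least $\alpha^2$.

For a single sample with value $a$, the likelihood ratio of $\mathcal B_{r-1,q}$ to $\mathcal B_{r,q}$ is $(r-a)/(rp)$. Under $\mathcal B_{r,q}$, this ratio has second moment $1+q/(rp)$. Therefore $\sum P^2/Q=(1+q/(rp))^m\le e^{m/(rp)}$. By Cauchy–Schwarz, summing over the support of $P$,

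$$1=\Big(\sum P\Big)^2\le\alpha\sum\frac{P^2}{\min(P,Q)}\le\alpha\Big(1+\sum\frac{P^2}Q\Big)\le2\alpha\,e^{m/(rp)}.$$

So $\alpha^2\ge\frac14e^{-2m/(rp)}$. □

## 4 Arbitrary String Reconstruction

The start of a trace is always within $n$ positions of any index of $x$. Section 3.1 therefore applies to arbitrary strings with no alignment at all.

**Theorem 3.** *For all $\sigma\ge2$ and $p\le1-1/\sqrt n$, $f(n,p,\sigma)\le\exp(O(\sqrt n))$.*

*Proof.* Take $L=n$ and let every rule stop immediately. Then $q\ge1/\sqrt L$, and $S=0\in[k-L,k]$ for every $k<n$. Every string is anchored, and Lemma 3 applies. □

For any constant $c>0$ and large $n$, this range includes all $p\le1-c\sqrt{\log n/n}$, so Theorem 3 implies (c).
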